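\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Agg}{Agg}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\sketch}{\noindent{\bf Proof Sketch.\;}}

\title{Optimal Byzantine Resilience in Decentralized Multi-agent\\ Reinforcement Learning with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

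\begin{document}
\maketitle

\begin{abstract}
Resilient actor-critic algorithms for $N$ agents with private rewards, up to $H$ of whom are Byzantine, are known to converge to a neighborhood of a local optimum. The size of the neighborhood is undetermined, and the results require a $(2H+1)$-robust network and convergent Byzantine policies. In this work, we determine the unavoidable loss exactly. We give a decentralized algorithm whose long-run team reward is, with probability one, within $2\kappa\sigma$ of the \emph{global} optimum of the policy class. Here, $\sigma$ is the spread of the cooperative agents' objectives and $\kappa$ is an explicit constant. If the Byzantine policies do not converge, the same bound holds relative to the max-min value over their limit set. When the joint action is observed, $\kappa=H/(N-H)$, it suffices that $N>2H$, and no condition on the network is needed. When actions are private, $\kappa$ is given by a reachability formula, and the bound holds on every directed graph that admits Byzantine consensus. We also give an actor-critic algorithm with explicit error bounds and a finite-time rate. Finally, we prove that on no fixed network can any algorithm replace $\kappa$ by a smaller constant in the reward, critic, or average-gradient bound.
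\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), several agents act on one environment, each collects a reward that the others cannot see, and the team is judged by the average of these rewards. \citet{zhang2018} showed that no coordinator is needed for this task, because the agents can average their estimates over a communication graph. The averaging is also a point of attack, and one dishonest agent can redirect the entire network \citep{figura2021a}.

\citet{figura2021b} proposed a defense based on projecting and trimming the received parameters. Their main theorem assumes at most $H$ Byzantine agents, a $(2H+1)$-robust network, and convergent Byzantine policies. It concludes that the cooperative policy converges to some neighborhood of a local maximizer of an approximated team objective. It does not say how large this neighborhood is or how large it has to be. We therefore ask:
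\begin{quote}
\textit{Exactly how much team reward must be lost to $H$ Byzantine agents on a given network, and is there a decentralized algorithm that loses no more?}
\end{quote}
We answer this question with upper and lower bounds that match, including their constants.

\subsection{Relevant Work}
The closest work is \citet{figura2021b} and its journal version \citep{ye2024}. \citet{wu2021} bound the asymptotic error of trimmed-mean policy evaluation. \citet{hairi2024} prove that the cooperative agents' average value function cannot be learned exactly, and they establish consensus for scalar features on a complete graph. \citet{lee2026} review later methods, observe that their neighborhoods are hard to characterize, and obtain exact convergence when all agents are honest and only links are attacked. \citet{sun2026} study the security value of a team whose planned actions are overwritten by hidden Byzantine agents.

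More is known in distributed optimization. With a trusted server, the best achievable squared gradient norm is of order $H/N$ times the gradient heterogeneity \citep{karimireddy2022,allouah2023}. The latter paper also shows that no aggregation rule has a robustness coefficient below $H/(N-2H)$. \citet{gaucher2024} give guarantees for gossip under spectral conditions on the honest subgraph. We are not aware of an exact optimal error for general directed graphs, in either optimization or MARL.

Our algorithms borrow several ideas. Reach sets, the 3-reach condition, and the use of one flooding thread per suspected fault set come from \citet{tseng2015} and \citet{sakavalas2020}. These works seek agreement inside the range of the honest inputs, whereas we also need to be close to their mean. Our halving step is a synchronous variant of the argument of \citet{sakavalas2020}, and the use of private coins follows \citet{benor1983}. Communication through actions is known from multiplayer bandits \citep{boursier2019}. The role of large subset means in robust estimation is developed by \citet{steinhardt2018}. Testing policies over long blocks against a reactive environment follows \citet{defarias2006}, and our lower bound uses the duplication technique of \citet{fischer1986}.

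\subsection{Contributions}
We introduce a max-min aggregation rule for directed, time-varying networks (Algorithm~\ref{alg:1}) and identify its error constant $\kappa$. Our main result, Theorem~\ref{thm:main}, strengthens the main theorem of \citet{figura2021b} in four ways.
\begin{enumerate}
\item The neighborhood is explicit, and it is the smallest possible (Theorem~\ref{thm:lower}).
\item The benchmark is the global maximum of the true objective over the policy class.
\item In their observation model, network robustness is not needed, and $N>2H$ suffices. Robustness itself forces $N>4H$. If actions are private, a strictly weaker graph condition suffices.
\item The Byzantine policies need not converge.
\end{enumerate}
The main theorem is asymptotic. We complement it with an actor-critic algorithm whose critic error and average squared gradient have optimal constants. Against stationary Byzantine policies, it approaches the gradient bound at rate $\tilde O(T^{-1/4})$ in $T$ steps (Theorems~\ref{thm:critic} and~\ref{thm:actor}).

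These results concern new algorithms and do not reanalyze the projection-based one. Their costs are listed in Remark~\ref{rem:cost}.

\subsection{Paper Organization}
Section~\ref{sec:background} sets up the model, Section~\ref{sec:algorithms} presents the three algorithms, and Section~\ref{sec:results} states the upper and lower bounds. Complete proofs are in Appendix~\ref{ap:proofs}, and standard auxiliary facts are in Appendix~\ref{ap:markov}.

\section{Background}\label{sec:background}
We use the model of \citet{figura2021b}, extended to history-dependent adversaries and to private actions.

\subsection{Networked Markov Decision Process}
The agents $\cN=\{1,\dots,N\}$ share a finite state space $\mathcal S$ and have finite action sets. The state evolves according to $p(s'|s,a)$, where $a$ is the joint action. Agent $i$ observes the state, its own action, and its private reward $r^i(s,a)$, normalized to $[0,1]$. At time $t$, messages travel along the edges of a directed graph $\cG_t$, which the agents need not know.

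An unknown set $\cN^-$ of at most $H$ agents is Byzantine. The remaining $N^+$ agents form the cooperative set $\cN^+$, and we write $a=(a^+,a^-)$. Cooperative agent $i$ has a policy $\pi^i(a^i|s;\theta^i)$ with a private parameter in a compact hyperrectangle $\Theta^i$. We set $\Theta=\prod_{i\in\cN^+}\Theta^i$ and $\pi=\prod_{i\in\cN^+}\pi^i$.

Let $\cF_t$ be the entire history up to and including $s_t$, and let $\cM$ be the set of all stationary joint policies $\mu(a^-|s)$. The Byzantine agents know the history, but not future coin tosses. They send arbitrary messages, which may differ between neighbors. They draw $a_t^-$ from an $\cF_t$-measurable policy $\mu_t\in\cM$, independently of $a_t^+$ given $\cF_t$.

\begin{assumption}\label{as:chain}
Each $\pi^i$ is continuous in $\theta^i$. For every $(\theta,\mu)\in\Theta\times\cM$, the induced state transition matrix $P_{\theta,\mu}$ is irreducible and aperiodic.
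\end{assumption}

\subsection{Objective Functions}
Let $d_{\theta,\mu}$ be the stationary distribution, written as a row vector, and let $r^j_{\theta,\mu}(s)$ be the expected reward of agent $j$ in state $s$. The individual and team objectives are
\[
J^j(\theta,\mu)=d_{\theta,\mu}r^j_{\theta,\mu},\qquad J^+(\theta,\mu)=\frac1{N^+}\sum_{j\in\cN^+}J^j(\theta,\mu).
\]
The discounted objective of \citet{figura2021b} starts from the stationary distribution, so it equals $J^+/(1-\gamma)$, where $\gamma\in[0,1)$ is the discount factor. For numbers $(x^j)_{j\in\cN^+}$ with mean $\bar x$, we write
\[
\osc_jx^j=\max_jx^j-\min_jx^j,\qquad \sd_jx^j=\Big(\frac1{N^+}\sum_j(x^j-\bar x)^2\Big)^{1/2}.
\]

Our algorithms alternate between \emph{sampling blocks} $I_1,I_2,\dots$ and short exchanges of information. Byzantine play during exchanges is irrelevant, so every limit involving $\mu_t$ is taken along sampling steps. Let $\cM_\infty$ be the compact set of all $\mu\in\cM$ such that, for each $s$, $\mu(\cdot|s)$ lies in the convex hull of the limit points of $\mu_t(\cdot|s)$. We define the benchmark and the heterogeneity by
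\begin{equation}\label{eq:benchmark}
J^*=\max_{\theta\in\Theta}\min_{\mu\in\cM_\infty}J^+(\theta,\mu),\qquad
\sigma=\max_{\theta\in\Theta,\ \mu\in\cM_\infty}\osc_jJ^j(\theta,\mu).
\end{equation}
If $\mu_t\to\mu_*$, then $J^*$ is the global maximum of $J^+(\cdot,\mu_*)$. In every case, $J^*$ is at least the security value $\max_\theta\min_{\mu\in\cM}J^+$, and $\sigma\le\max_{s,a}\osc_jr^j(s,a)$.

\subsection{Policy Gradient and Critic}
The next two assumptions are needed only for the actor-critic algorithm.

\begin{assumption}\label{as:smooth}
Each $\pi^i$ is positive and has a Lipschitz gradient in $\theta^i$. The critic is $\phi(s)^Tv$, and the matrix $\Phi$ with rows $\phi(s)^T$ has full column rank.
\end{assumption}

We measure a difference $\nu=\mu-\mu'$ of Byzantine policies by its effect on transitions and rewards:
\[
\|\nu\|_\circ=\max_{s,a^+}\Big\{\sum_{s'}\Big|\sum_{a^-}\nu(a^-|s)p(s'|s,a)\Big|+\max_{j\in\cN^+}\Big|\sum_{a^-}\nu(a^-|s)r^j(s,a)\Big|\Big\}.
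\]

\begin{assumption}\label{as:adv}
With probability one, there is a $\mu_*\in\cM$ such that
\[
\omega_k:=\max_{t\in I_k}\|\mu_t-\mu_*\|_\circ\to0,\qquad
Q:=\sum_k\sum_{t,t+1\in I_k}\|\mu_{t+1}-\mu_t\|_\circ^2<\infty .
\]
\end{assumption}

This follows from the hypothesis of \citet{figura2021b} that the Byzantine policies converge with increments smaller than the square-summable step sizes. Under Assumption~\ref{as:adv}, we omit the argument $\mu_*$. With $D_\theta=\operatorname{diag}(d_\theta)$, the temporal-difference (TD) fixed point $v_\star^j(\theta)$ of agent $j$ solves
\[
\Phi^TD_\theta\big(r^j_\theta+\gamma P_\theta\Phi v-\Phi v\big)=0.
\]
The team's fixed point $v_\star^+(\theta)$ is the average of these vectors.

By Lemma~\ref{lem:markov}, $\nabla J^+(\cdot,\mu)$ is $L$-Lipschitz for some $L\ge1$ independent of $\mu$. We fix a step size $0<\alpha\le1/L$ and let $\Psi_\Theta$ be the Euclidean projection onto $\Theta$. The projected gradient and the gradient heterogeneity are
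\[
\Gamma(\theta)=\frac{\Psi_\Theta(\theta+\alpha\nabla J^+(\theta))-\theta}{\alpha},\qquad
\zeta^2=\max_{\theta\in\Theta}\frac1{N^+}\sum_{j\in\cN^+}\|\nabla J^j(\theta)-\nabla J^+(\theta)\|^2 .
\]
The zeros of $\Gamma$ are the stationary points of $J^+$ on $\Theta$.

\section{Algorithms}\label{sec:algorithms}
We first describe how the agents aggregate information, and then give two learning algorithms built on that procedure.

\subsection{Max-min Aggregation}
Let $\cH$ be the family of all subsets of $\cN$ with at most $H$ elements.

\begin{definition}[Reach set]
Fix a horizon $B$, a time $t$, a set $X\subset\cN$, and an agent $i\notin X$. Let $R_0=\{i\}$. For $b=1,\dots,B$, obtain $R_b$ from $R_{b-1}$ by adding all of its in-neighbors in $\cG_{t+B-b}$ that lie outside $X$. We set $R^i_t(X)=R_B$.
\end{definition}

Thus, $R^i_t(X)$ consists of the agents whose information can reach $i$ during steps $t,\dots,t+B-1$ without passing through $X$.

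\begin{assumption}\label{as:net}
One of the following holds.
\begin{itemize}
\item[\rm(P)] \emph{Public actions.} The joint action is observed, every agent has at least two actions, and $N>2H$. In this case, we set $\kappa=H/(N-H)$.
\item[\rm(G)] \emph{Graph communication.} For a known $B$, we have $R^i_t(F\cup F')\cap R^{i'}_t(F\cup F'')\neq\emptyset$ for all $t$, all $F,F',F''\in\cH$, and all $i\notin F\cup F'$ and $i'\notin F\cup F''$. In this case, we set
\begin{equation}\label{eq:kappa}
\kappa=\max_{t;\ F,F'\in\cH;\ i\notin F\cup F'}\Big(1-\frac{|R^i_t(F\cup F')|}{N-|F|}\Big).
\end{equation}
\end{itemize}
\end{assumption}

In both cases $\kappa<1$. For a fixed graph and $B\ge N$, (G) is the 3-reach condition, which is necessary and sufficient for synchronous Byzantine consensus \citep{tseng2015,sakavalas2020}. Recall that a graph is \emph{$(2H+1)$-robust} if, of any two disjoint nonempty vertex sets, one has a member with at least $2H+1$ in-neighbors outside that set \citep{leblanc2013}.

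\begin{lemma}\label{lem:graphs}
Let $B=N\ge2$.
\begin{enumerate}
\item[(a)] If every $\cG_t$ is $(2H+1)$-robust, then $N>4H$ and {\rm(G)} holds.
\item[(b)] If $N>3H$ and every $\cG_t$ stays strongly connected after the deletion of any $2H$ or fewer vertices, then {\rm(G)} holds with $\kappa=H/(N-H)$. This covers all undirected $(2H+1)$-robust networks.
\end{enumerate}
\end{lemma}

The hypotheses of \citet{figura2021b} therefore imply (G). They also imply (P), since their agents observe the joint action and have action probabilities in $(0,1)$.

\begin{example}
Take a clique of $4H+1$ agents, and let all other agents listen to the clique and send nothing. This graph is $(2H+1)$-robust, and \eqref{eq:kappa} gives $\kappa=1-(2H+1)/(N-H)$, which tends to one as $N$ grows. On undirected robust graphs, $\kappa$ tends to zero. With private actions, robustness alone thus says little about the attainable accuracy.
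\end{example}

In Algorithm~\ref{alg:1}, each agent submits a \emph{report}, which is a bit string of prescribed length. A receiver $i$ converts the report listed under name $j$ into a number $x^j$. The conversion rule is the same for all $j$, but it may depend on the receiver's private data. One exchange can serve any number of conversion rules.

\begin{algorithm}[ht]
\textbf{Case (P)}\\
Each agent plays out its report, one bit per step, using two designated actions. Invalid transmissions are read as a default report.\\
$\Agg^i[x^j]\leftarrow$ the mean of $x^1,\dots,x^N$ without the $H$ largest and $H$ smallest values.\\[4pt]
\textbf{Case (G)}\\
For each $X=F\cup F'$ with $F,F'\in\cH$ and $i\notin X$, agent $i$ starts a table $T^i_X$ that lists its own name and report.\\
\For{$B$ steps}{
Send all tables to the out-neighbors, and discard malformed tables on receipt.\\
For each $X$, add to $T_X^i$ one entry for each new name found in the $X$-tables of in-neighbors outside $X$.
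}
$m^i_X\leftarrow$ the mean of $x^j$ over the entries of $T^i_X$.\\
$\Agg^i[x^j]\leftarrow\max_F\min_{F'}m^i_{F\cup F'}$, over all $F,F'\in\cH$ that exclude $i$.
\caption{Max-min aggregation at agent $i$}\label{alg:1}
\end{algorithm}

Most tables may be corrupted. However, either player of the max-min game can choose $\cN^-$, and this traps the output between two uncorrupted means.

Under (P), agents that use the same conversion rule obtain the same number. Under (G), they may not, and we reconcile their values $y^i$ with the following two routines. Both are skipped under (P).
\begin{itemize}
\item \emph{Halving.} For each $F\in\cH$ with $i\notin F$, agent $i$ sets $\overline y^i_F=\underline y^i_F=y^i$. For $B$ steps, it replaces $\overline y^i_F$ by the maximum, and $\underline y^i_F$ by the minimum, of its own variable and the corresponding variables of its in-neighbors outside $F$. It then sets $u^i=\min_F\overline y^i_F$, $l^i=\max_F\underline y^i_F$, and $y^i\leftarrow(l^i+u^i)/2$.
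\item \emph{Agreement at level $n$.} The following is repeated $n$ times. Halving is applied $n$ times, and then every agent whose value is off the grid $\frac1n\mathbb Z$ moves to one of the two adjacent grid points, chosen by a fair private coin.
\end{itemize}

\subsection{Resilient Actor-critic with Linear Approximation}
Algorithm~\ref{alg:2} combines a least-squares TD critic \citep{bradtke1996} with a windowed likelihood-ratio gradient \citep{baxter2001}. The critic enters the actor only as a baseline, so its approximation error does not bias the policy. Each agent first estimates the gradient of every sender's objective with respect to its own parameter, and aggregates afterwards. We let $h_k=\lceil\log^2(k+1)\rceil$ and $\operatorname{soft}_\tau(x)=\operatorname{sign}(x)\max\{|x|-\tau,0\}$. Both $\operatorname{soft}_\tau$ and $\Agg$ act coordinatewise.

\begin{algorithm}[ht]
\textbf{Initialize} $\theta^i_1\in\Theta^i$, $v_0^i=0$, and a threshold $\tau\ge0$.\\
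\For{$k=1,2,\dots$}{
\textbf{Sample.} Play $\theta_k^i$ on a block $I_k$ made of $k$ windows of $h_k$ steps. In window $w$, record the last reward $\tilde r^i_w$ and
$z^i_w=\sum_{t\in w}\nabla\log\pi^i(a^i_t|s_t;\theta^i_k)$. Let $b_w^i$ be $(1-\gamma)\phi(s)^Tv^i_{k-1}$ at the first state of $w$, clipped to $[0,1]$.\\
\textbf{Local critic.} With $\phi_t=\phi(s_t)$ and $\dagger$ the pseudoinverse,
$\tilde v^i_k\leftarrow\big(\sum_{t\in I_k}\phi_t(\phi_t-\gamma\phi_{t+1})^T\big)^\dagger\sum_{t\in I_k}\phi_tr^i(s_t,a_t)$.\\
\textbf{Report.} Clip the entries of $(\tilde v_k^i,\tilde r^i_1,\dots,\tilde r^i_k)$ to $[-k,k]$, round them to multiples of $1/k$, and exchange them by Algorithm~\ref{alg:1}.\\
\textbf{Update critic.} $v^i_k\leftarrow\Agg^i[\tilde v_k^j]$, followed by $h_k$ halvings of each coordinate.\\
\textbf{Update actor.} $g^{ij}_k\leftarrow\frac1k\sum_wz_w^i(\tilde r_w^j-b_w^i)$, \ $g^i_k\leftarrow\Agg^i[g_k^{ij}]$,\\
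\qquad$\theta^i_{k+1}\leftarrow\Psi_{\Theta^i}\big(\theta_k^i+\alpha\operatorname{soft}_\tau(g_k^i)\big)$.
}
\caption{Resilient actor-critic at agent $i$}\label{alg:2}
\end{algorithm}

\subsection{Resilient Policy Selection}
Gradient steps can end at a poor local maximum. Algorithm~\ref{alg:3} instead searches a growing list of random candidates. It scores a candidate by its \emph{worst} block in the current phase, so a candidate can mislead the team only once per phase. The agents agree only on scores, and each knows only its own component of a candidate.

\begin{algorithm}[ht]
\For{phases $n=1,2,\dots$}{
Draw $\vartheta^i_n$ uniformly from $\Theta^i$. Set $\operatorname{score}(m)\leftarrow2$ for $m=1,\dots,n$.\\
\For{$n^2$ blocks}{
Let $m$ be the smallest index with the highest score. Play $\vartheta^i_m$ for $n^3$ steps.\\
Report the block's average reward $\hat J^i$, rounded to a multiple of $1/n$.\\
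$y^i\leftarrow\Agg^i[\hat J^j]$, followed by agreement at level $n$.\\
$\operatorname{score}(m)\leftarrow\min\{\operatorname{score}(m),y^i\}$.
}
\textbf{Output} $\hat\theta^i_n=\vartheta^i_m$, where $m$ is the smallest index with the highest score.
}
\caption{Resilient policy selection at agent $i$}\label{alg:3}
\end{algorithm}

\begin{remark}\label{rem:cost}
The agents must know $N$, $H$, their labels, and the reward bound. Reports reveal sampled or averaged rewards. No algorithm stores a table indexed by states or joint actions, and exchanges occupy a vanishing fraction of time. Under (P), aggregation amounts to sorting, but the agents leave their policies while signaling. No messages are sent in this case, so link attacks have no effect. Under (G), each agent keeps $N^{O(H)}$ tables.
\end{remark}

\section{Convergence Results}\label{sec:results}
We analyze the algorithms in order and then prove the lower bounds. Throughout, $C$ denotes a constant that depends only on the decision process, the policy class, and the features.

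\subsection{Algorithm~\ref{alg:1}}
\begin{lemma}\label{lem:agg}
Under Assumption~\ref{as:net}, let $i\in\cN^+$, and let $x^j$, $j\in\cN^+$, be the numbers obtained from the true cooperative reports. Then $\Agg^i[x^j]$ lies between the means of $x^j$ over two subsets of $\cN^+$, each of size at least $(1-\kappa)N^+$. Consequently, if $|x^j-\chi^j|\le\xi$ for all $j\in\cN^+$, then
\[
\big|\Agg^i[x^j]-\bar\chi\big|\le\min\Big\{\kappa\osc_j\chi^j,\ \sqrt{\tfrac{\kappa}{1-\kappa}}\,\sd_j\chi^j\Big\}+\xi .
\]
\end{lemma}

\begin{lemma}\label{lem:agree}
Under {\rm(G)}, halving keeps the cooperative values in their convex hull and at least halves their spread. For inputs in $[0,1]$, agreement at level $n$ returns values in $[0,1]$ that are within $1/n$ of the convex hull of the cooperative inputs. These values coincide with probability at least $1-(1-2^{-N})^n$.
\end{lemma}

\subsection{Algorithm~\ref{alg:2}}
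The first lemma shows that any Byzantine behavior looks stationary over a long block. Let $\hat q_k(s,a,s')$ be the empirical transition frequencies in $I_k$. Let $\bar\mu_k(\cdot|s)$ be the average of $\mu_t(\cdot|s)$ over the visits to $s$ in $I_k$, or its first value in $I_k$ if there are none. We also write
\[
q_{\theta,\mu}(s,a,s')=d_{\theta,\mu}(s)\,\pi(a^+|s;\theta)\,\mu(a^-|s)\,p(s'|s,a).
\]

\begin{lemma}\label{lem:occ}
Under Assumption~\ref{as:chain}, suppose that the $I_k$ are deterministic intervals with $|I_k|\ge k$, and that on $I_k$ the cooperative agents play a parameter $\theta_k$ fixed at its start. Then $\hat q_k-q_{\theta_k,\bar\mu_k}\to0$ with probability one.
\end{lemma}

\begin{theorem}\label{thm:critic}
Under Assumptions~\ref{as:chain}--\ref{as:net}, the following hold with probability one for Algorithm~\ref{alg:2}. The critics reach consensus, i.e., $v_k^i-v_k^{i'}\to0$ for $i,i'\in\cN^+$. For each coordinate $c$,
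\begin{equation}\label{eq:critic}
|v^i_{k,c}-v^+_{\star,c}(\theta_k)|\le\kappa\osc_jv^j_{\star,c}(\theta_k)+o(1).
\end{equation}
For each state $s$, the estimate $\Agg^i[\phi(s)^T\tilde v^j_k]$ is within $\kappa\osc_j\phi(s)^Tv_\star^j(\theta_k)+o(1)$ of $\phi(s)^Tv_\star^+(\theta_k)$.
\end{theorem}
\sketch The local critics track their fixed points by Lemma~\ref{lem:occ}. We then apply Lemmas~\ref{lem:agg} and~\ref{lem:agree}.

\begin{lemma}\label{lem:grad}
Let $\xi_k=\max_{i,j\in\cN^+}\|g^{ij}_k-\nabla_{\theta^i}J^j(\theta_k)\|_\infty$, computed from the true reports. Under Assumptions~\ref{as:chain}--\ref{as:adv}, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\xi_k\le Ch_k^{5/2}\sqrt{\frac{Q+\log(2k/\delta)}{k}}+C\omega_k\quad\text{for all }k.
\]
In particular, $\xi_k\to0$ with probability one.
\end{lemma}

\begin{theorem}\label{thm:actor}
Consider Algorithm~\ref{alg:2} under Assumptions~\ref{as:chain}--\ref{as:net}.
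\begin{enumerate}
\item[(a)] If $\tau=0$, then with probability one,
\begin{equation}\label{eq:actor}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\|\Gamma(\theta_k)\|^2\le\frac{\kappa}{1-\kappa}\,\zeta^2 .
\end{equation}
Moreover, with probability at least $1-\delta$, for all $K$,
\begin{align*}
\Big(\frac1K\sum_{k=1}^K\|\Gamma(\theta_k)\|^2\Big)^{1/2}&\le\sqrt{\frac{\kappa}{1-\kappa}}\,\zeta+\sqrt{\frac2{\alpha K}}\\
&\quad+C\log^6(K+1)\sqrt{\frac{Q+\log(2/\delta)}K}+C\Big(\frac1K\sum_{k=1}^K\omega_k^2\Big)^{1/2}.
\end{align*}
\item[(b)] Let $\beta=\kappa\max_{\theta,c}\osc_j\partial_cJ^j(\theta)$. If $\tau>\beta$, then with probability one, $J^+(\theta_k)$ is eventually nondecreasing and $\theta_k$ converges to a single point $\theta_\infty$ with $\|\Gamma(\theta_\infty)\|_\infty\le\tau+\beta$.
\end{enumerate}
\end{theorem}
\sketch Lemmas~\ref{lem:agg} and~\ref{lem:grad} reduce the updates to gradient ascent with a bounded error. Part (a) uses a projected form of the standard inequality for biased gradients \citep{ajalloeian2020,gaucher2026}. In part (b), the threshold eventually blocks every step whose sign the adversary could have changed.

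\medskip
Under (P), the coefficient in \eqref{eq:actor} is $H/(N-2H)$. The first $K$ iterations take $T=\tilde O(K^2)$ steps. Against a stationary Byzantine policy we have $Q=\omega_k=0$, so the transient is $\tilde O(T^{-1/4})$. Part (b) requires an upper bound on $\beta$, and we do not claim that its constant is optimal.

\subsection{Algorithm~\ref{alg:3}}
We now state the main theorem. It uses neither Assumption~\ref{as:smooth} nor Assumption~\ref{as:adv}, and the algorithm does not know $\sigma$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:chain} and~\ref{as:net}, for every Byzantine strategy, Algorithm~\ref{alg:3} satisfies with probability one
\begin{equation}\label{eq:main}
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\frac1{N^+}\sum_{j\in\cN^+}r^j(s_t,a_t)\ \ge\ J^*-2\kappa\sigma .
\end{equation}
If, in addition, $\|\mu_t-\mu_*\|_\circ\to0$ for some $\mu_*\in\cM$, then $\hat\theta_n$ converges with probability one to the set
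\begin{equation}\label{eq:set}
\Big\{\theta\in\Theta:\ J^+(\theta,\mu_*)\ge\max_{\theta'\in\Theta}J^+(\theta',\mu_*)-2\kappa\sigma\Big\}.
\end{equation}
\end{theorem}
\sketch The score of a nearly optimal candidate cannot fall much below $J^*-\kappa\sigma$. A candidate that scores lower is dropped for the rest of the phase. All other blocks earn at most $\kappa\sigma+o(1)$ less than they score.

\medskip
In the setting of \citet{figura2021b}, the discounted loss relative to the global optimum is therefore at most
\[
\frac{2H}{N-H}\cdot\frac{\sigma}{1-\gamma}.
\]
The theorem gives no rate. A rate polynomial in $N$ is impossible for general policy classes, since the reward may be supported on one unknown joint action.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Fix $N$, $H$, and a network. Suppose that either {\rm(P)} holds, with an arbitrary graph, or {\rm(G)} holds for a fixed graph with $B\ge N$ and the agents do not observe each other's actions. Let $0\le\kappa'<\kappa$, and replace $\kappa$ by $\kappa'$ in any one of the guarantees \eqref{eq:critic}, \eqref{eq:actor}, \eqref{eq:main}, and \eqref{eq:set}. Then no algorithm meets that guarantee with probability one on all instances that satisfy Assumptions~\ref{as:chain}--\ref{as:adv}. This holds even if messages are unlimited and only the rewards and $\cN^-$ are unknown.
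\end{theorem}
\sketch We construct two instances that a decisive agent cannot distinguish. In the first, all cooperative rewards coincide, so the guarantee forces exact optimality. In the second, a fraction $\kappa$ of the cooperative agents prefers the opposite action.

\medskip
In this construction, the Byzantine agents imitate the cooperative algorithm. Their action distributions need not converge, but their actions affect neither transitions nor rewards, so Assumption~\ref{as:adv} holds.

\section{Conclusion}
We showed that the worst-case loss caused by Byzantine agents in cooperative MARL is exactly $2\kappa\sigma$, and that the same constant $\kappa$ determines the optimal critic and gradient errors. With public actions, $\kappa=H/(N-H)$ on every network. With private actions, $\kappa$ is the largest fraction of the cooperative agents that a pair of suspected fault sets can hide from one of them. It remains open whether this constant can be attained on every directed graph with communication and computation polynomial in both $N$ and $H$.

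\appendix
\section{Proofs of Theoretical Results}\label{ap:proofs}

\subsection{Algorithm~\ref{alg:1}}
\begin{proof}[Proof of Lemma~\ref{lem:graphs}]
(a) Splitting $\cN$ into two nearly equal parts gives $\lceil N/2\rceil\ge2H+1$, so $N>4H$. Let $R_b$ and $R'_b$ be the sequences that define the two reach sets in (G). Suppose that $R_{b-1}$ and $R'_{b-1}$ are disjoint. Then one of them has a member with $2H+1$ in-neighbors outside that set in $\cG_{t+B-b}$. At most $2H$ of these are excluded, so $|R_b|+|R'_b|$ increases. The sum starts at $2$ and is at most $N$ while the sets are disjoint. Hence, they meet within $N$ steps.

(b) Here $R^i_t(X)=\cN\setminus X$ whenever $|X|\le2H$, because $R_b$ grows until it fills this set. Three members of $\cH$ cannot cover $\cN$, so (G) holds. Moreover,
\[
\kappa=\max_{F,F'}\frac{|F'\setminus F|}{N-|F|}=\frac H{N-H}.
\]
Finally, if deleting at most $2H$ vertices disconnects an undirected graph, then two of the resulting components violate $(2H+1)$-robustness.
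\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Consider (G). If $X\supseteq\cN^-$, no cooperative agent uses a Byzantine message in its $X$-table. By induction over the $B$ steps, $T^i_X$ then lists exactly the true reports of $R^i_t(X)\subseteq\cN^+$. For $X=\cN^-\cup F'$, this set has at least $(1-\kappa)N^+$ elements by \eqref{eq:kappa}. Since $\cN^-$ is an admissible choice of both $F$ and $F'$,
\[
\min_{F'}m^i_{\cN^-\cup F'}\ \le\ \Agg^i[x^j]\ \le\ \max_Fm^i_{F\cup\cN^-},
\]
which proves the first claim.

Consider (P), and let $F'$ index the $H$ largest values. The set $\cN^+\setminus F'$ arises from the $N-H$ smallest values by deleting at most $H$ of them. Its mean is therefore at most the trimmed mean. Its size is at least $N^+-H\ge(1-\kappa)N^+$, because $N^+\ge N-H$. The upper bound is symmetric.

For the second claim, let $R\subseteq\cN^+$ omit a fraction $u\in(0,\kappa]$ of $\cN^+$; the case $u=0$ is trivial. Let $\Delta$ be the mean of $\chi$ on $R$ minus its mean on $\cN^+\setminus R$. The mean on $R$ equals $\bar\chi+u\Delta$. We have $|\Delta|\le\osc_j\chi^j$, and the variance decomposition gives $u(1-u)\Delta^2\le(\sd_j\chi^j)^2$. Hence, $|u\Delta|$ is at most the stated minimum. Replacing $\chi$ by $x$ changes each subset mean by at most $\xi$.
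\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Let $[y_-,y_+]$ be the convex hull of the cooperative values. The choice $F=\cN^-$ shows that $y_-\le l^i\le y^i\le u^i\le y_+$. A Byzantine message cannot lower a running maximum or raise a running minimum. Therefore,
\[
\underline y^i_F\le y^j\le\overline y^i_F\qquad\text{for all }j\in R^i_t(\cN^-\cup F).
\]
Let $F'$ attain $u^i$ and let $F''$ attain $l^{i'}$. By (G), the two corresponding reach sets share an agent $j$, so $l^{i'}\le y^j\le u^i$. Thus, $y_0=\max_il^i$ lies in every interval $[l^i,u^i]$. All midpoints then lie in $[(y_-+y_0)/2,(y_0+y_+)/2]$, which proves the claim about halving.

During agreement, the values never leave the smallest interval with grid endpoints that contains the inputs. This interval lies in $[0,1]$. After $n$ halvings, the spread is at most $2^{-n}<1/n$, so some grid point is at distance less than $1/n$ from all values. Given the past, all cooperative agents round to it with probability at least $2^{-N}$. Once they share a grid point, neither halving nor rounding changes it. The $n$ repetitions give the stated probability.
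\end{proof}

\subsection{Algorithm~\ref{alg:2}}
\begin{proof}[Proof of Lemma~\ref{lem:occ}]
For $t\in I_k$, the variables
\[
\mathbf 1\{(s_t,a_t,s_{t+1})=(s,a,s')\}-\mathbf 1\{s_t=s\}\,\pi(a^+|s;\theta_k)\mu_t(a^-|s)p(s'|s,a)
\]
are martingale differences bounded by one. By \eqref{eq:azuma} and the Borel--Cantelli lemma, their block averages tend to zero with probability one. Let $\hat d_k$ be the empirical state distribution. Then
\[
\hat q_k(s,a,s')=\hat d_k(s)\pi(a^+|s;\theta_k)\bar\mu_k(a^-|s)p(s'|s,a)+o(1).
\]
The $s'$-marginal of $\hat q_k$ differs from $\hat d_k$ by $O(1/|I_k|)$. Summing over $(s,a)$ thus gives $\|\hat d_k-\hat d_kP\|_1\to0$, where $P=P_{\theta_k,\bar\mu_k}$. For every $n$, Lemma~\ref{lem:markov}(a) yields
\[
\|\hat d_k-d_{\theta_k,\bar\mu_k}\|_1\le n\|\hat d_k-\hat d_kP\|_1+C\rho^n.
\]
We let $k\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
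Let $A(\theta)=\Phi^TD_\theta(I-\gamma P_\theta)\Phi$. By Jensen's inequality and stationarity, $P_\theta$ is nonexpansive in the $D_\theta$-weighted norm. Hence,
\[
x^TA(\theta)x\ge(1-\gamma)\,x^T\Phi^TD_\theta\Phi x.
\]
By Assumption~\ref{as:smooth} and Lemma~\ref{lem:markov}(a), $A(\theta)^{-1}$ is uniformly bounded.

Convexity gives $\|\bar\mu_k-\mu_*\|_\circ\le\omega_k\to0$. By Lemmas~\ref{lem:occ} and~\ref{lem:markov}(a), the two sums that define $\tilde v^j_k$, divided by $|I_k|$, equal $A(\theta_k)+o(1)$ and $\Phi^TD_{\theta_k}r^j_{\theta_k}+o(1)$. Thus, $\tilde v^j_k-v_\star^j(\theta_k)\to0$. Clipping is eventually inactive, and the rounding error vanishes.

Lemma~\ref{lem:agg} now gives both error bounds for the aggregated values. Under (P), all agents obtain the same vector. Under (G), Lemma~\ref{lem:agree} shows that halving preserves \eqref{eq:critic} and multiplies a bounded spread by at most $2^{-h_k}\to0$.
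\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Fix $k$, cooperative agents $i,j$, and a coordinate $c$ of $\theta^i$, and write $h=h_k$. For a window $w=\{u,\dots,u+h-1\}$, let
\[
Y_w=z^i_{w,c}\big(r^j(s_{u+h-1},a_{u+h-1})-b^i_w\big).
\]
By Assumption~\ref{as:smooth} and compactness, $|z^i_{w,c}|$ and $|Y_w|$ are at most $Ch$. Up to a rounding error of $Ch/k$, we have $g^{ij}_{k,c}=\frac1k\sum_wY_w$.

For $t\in w$, let $M_t$ be the conditional expectation that $Y_w$ would have, given the trajectory up to $s_t$, if the Byzantine agents used $\mu_u$ for the rest of the window. Set $M_{u+h}=Y_w$. Each $M_t$ is $\cF_t$-measurable and bounded by $Ch$. We decompose
\begin{equation}\label{eq:decomp}
Y_w=M_u+\sum_{t\in w}\big(M_{t+1}-\E[M_{t+1}|\cF_t]\big)+\sum_{t\in w}\big(\E[M_{t+1}|\cF_t]-M_t\big)
\end{equation}
and bound the three terms.

\emph{First term.} The baseline is $\cF_u$-measurable and $z^i_w$ has conditional mean zero. The likelihood-ratio identity therefore gives $M_u=\partial_c\big(P_{\theta,\mu_u}^{h-1}r^j_{\theta,\mu_u}\big)(s_u)$ at $\theta=\theta_k$. By Lemma~\ref{lem:markov}(b) and (c),
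\[
|M_u-\partial_cJ^j(\theta_k,\mu_*)|\le Ch\rho^h+C\omega_k.
\]
Our choice of $h_k$ ensures that $h\rho^h\le C/\sqrt k$.

\emph{Second term.} Averaged over the windows, this is a sum of $kh$ martingale differences, each bounded by $Ch/k$. We apply \eqref{eq:azuma} and take a union bound over $i,j,c$. With probability at least $1-\delta/(2k^2)$, all these sums have absolute value at most $Ch^{3/2}\sqrt{\log(2k/\delta)/k}$.

\emph{Third term.} Condition on $\cF_t$. If $t<u+h-1$, then $M_{t+1}$ is a function of $(a^+_t,s_{t+1})$ bounded by $Ch$. If $t=u+h-1$, it is affine in $r^j(s_t,a_t)$, with coefficients that depend only on $a_t^+$ and are bounded by $Ch$. In both cases, its mean under $\mu_u$ is $M_t$. The definition of $\|\cdot\|_\circ$ gives
\[
|\E[M_{t+1}|\cF_t]-M_t|\le Ch\|\mu_t-\mu_u\|_\circ\le Ch\sum_{t',t'+1\in w}\|\mu_{t'+1}-\mu_{t'}\|_\circ .
\]
We sum over $t\in w$, average over $w$, and apply the Cauchy--Schwarz inequality. The result is at most $(Ch^2/k)\sqrt{khQ}=Ch^{5/2}\sqrt{Q/k}$.

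Adding the bounds and summing the failure probabilities over $k$ proves the inequality. Since $\delta$ is arbitrary, Assumption~\ref{as:adv} implies that $\xi_k\to0$ with probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
Stack the vectors $g_k^i$ into $g_k$, and let $e_k=g_k-\nabla J^+(\theta_k)$. Applying Lemma~\ref{lem:agg} in each coordinate gives
\begin{equation}\label{eq:error}
\|e_k\|\le\sqrt{\tfrac{\kappa}{1-\kappa}}\,\zeta+C\xi_k,\qquad\|e_k\|_\infty\le\beta+\xi_k .
\end{equation}
Let $x_k=(\theta_{k+1}-\theta_k)/\alpha$ and $f(x)=\langle\nabla J^+(\theta_k),x\rangle-\frac12\|x\|^2$. Since $\alpha L\le1$,
\begin{equation}\label{eq:ascent}
J^+(\theta_{k+1})-J^+(\theta_k)\ge\alpha f(x_k).
\end{equation}

(a) The set $(\Theta-\theta_k)/\alpha$ is convex and contains zero. On this set, $\Gamma=\Gamma(\theta_k)$ maximizes $f$, and $x_k$ maximizes $f+\langle e_k,\cdot\rangle$. Both functions are $1$-strongly concave. Hence, $f(\Gamma)\ge\frac12\|\Gamma\|^2$ and
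\[
f(x_k)\ge f(\Gamma)+\langle e_k,\Gamma-x_k\rangle+\tfrac12\|\Gamma-x_k\|^2\ge\tfrac12\|\Gamma\|^2-\tfrac12\|e_k\|^2 .
\]
We sum \eqref{eq:ascent} and use $0\le J^+\le1$ to obtain
\[
\frac1K\sum_{k=1}^K\|\Gamma(\theta_k)\|^2\le\frac2{\alpha K}+\frac1K\sum_{k=1}^K\|e_k\|^2 .
\]
Together with \eqref{eq:error} and $\xi_k\to0$, this proves \eqref{eq:actor}. The finite-time bound follows from Minkowski's inequality, Lemma~\ref{lem:grad}, and
\[
\sum_{k=1}^K\frac{h_k^5\,(Q+\log(2k/\delta))}k\le C\log^{12}(K+1)\,\big(Q+\log(2/\delta)\big).
\]

(b) If $x_{k,c}\ne0$, then it has the sign of $g_{k,c}$, and $|g_{k,c}|\ge|x_{k,c}|+\tau$. Thus, $\langle g_k,x_k\rangle\ge\|x_k\|^2+\tau\|x_k\|_1$, which gives $f(x_k)\ge(\tau-\|e_k\|_\infty)\|x_k\|_1$. By \eqref{eq:error} and \eqref{eq:ascent}, for all large $k$,
\[
J^+(\theta_{k+1})-J^+(\theta_k)\ge\frac{\tau-\beta}2\|\theta_{k+1}-\theta_k\|_1 .
\]
Since $J^+$ is bounded, the path has finite length. Hence, $\theta_k$ converges to some $\theta_\infty$, and $x_k\to0$. The projection is nonexpansive in each coordinate, so $\|\Gamma(\theta_k)-x_k\|_\infty\le\tau+\beta+\xi_k$. The claim follows from the continuity of $\Gamma$.
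\end{proof}

\subsection{Algorithm~\ref{alg:3}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Number the blocks consecutively, and let $\theta_k$ be the joint parameter played in block $k$. All block and exchange lengths are deterministic, and a block of phase $n$ satisfies $k\le n^3=|I_k|$. The following three events have probability one.
\begin{enumerate}
\item The conclusion of Lemma~\ref{lem:occ} holds.
\item The candidates $\vartheta_1,\vartheta_2,\dots$ are dense in $\Theta$.
\item In all sufficiently late phases, the cooperative agents obtain a common value $y_k$ after each block. This is automatic under (P). Under (G), it follows from Lemma~\ref{lem:agree} and the Borel--Cantelli lemma, since $\sum_nn^2(1-2^{-N})^n<\infty$.
\end{enumerate}
We fix a sample path in their intersection, so it does not matter that $\cM_\infty$, $J^*$, and $\sigma$ are random. Scores are reset in each phase. In late phases, the agents therefore hold the same scores and select the same index.

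The distance from $\mu_t(\cdot|s)$ to its set of limit points tends to zero. By convexity, there are $\mu'_k\in\cM_\infty$ with $\bar\mu_k-\mu'_k\to0$. Lemma~\ref{lem:occ} and uniform continuity show that the average reward of agent $j$ in block $k$ is $J^j(\theta_k,\mu_k')+o(1)$. Let $J_k=J^+(\theta_k,\mu'_k)$, and let $\bar r_k$ be the realized team-average reward of the block. By Lemmas~\ref{lem:agg} and~\ref{lem:agree}, for each $\epsilon>0$ and all large $k$,
\begin{equation}\label{eq:score}
|\bar r_k-J_k|\le\epsilon,\qquad|y_k-J_k|\le\kappa\sigma+\epsilon .
\end{equation}

The function $\theta\mapsto\min_{\mu\in\cM_\infty}J^+(\theta,\mu)$ is continuous, so some candidate $m_*$ has value at least $J^*-\epsilon$. Set $y^*=J^*-\kappa\sigma-2\epsilon$, and consider a sufficiently late phase $n\ge m_*$. By \eqref{eq:score}, every block that uses $m_*$ has $y_k\ge y^*$. The score of $m_*$ thus stays at least $y^*$ throughout the phase.

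It follows that a candidate that receives a value below $y^*$ is not selected again in that phase. At most $n$ of the $n^2$ blocks therefore have $y_k<y^*$. By \eqref{eq:score}, all other blocks satisfy
\begin{equation}\label{eq:good}
J_k\ge J^*-2\kappa\sigma-3\epsilon,\qquad\bar r_k\ge J^*-2\kappa\sigma-4\epsilon .
\end{equation}
Each block has $n^3$ steps, each exchange has $O(n^2)$ steps, and rewards lie in $[0,1]$. Hence, the average reward over phase $n$ is at least $J^*-2\kappa\sigma-4\epsilon-O(1/n)$. The phase lasts $\Theta(n^5)$ steps, which is a vanishing fraction of the elapsed time. Letting $\epsilon\to0$ proves \eqref{eq:main}.

For the second claim, note that every candidate is played in the first $n$ blocks, since the initial score exceeds every $y_k$. The output $\hat\theta_n$ has a final score of at least $y^*$, so it was played in a block that satisfies \eqref{eq:good}. If $\|\mu_t-\mu_*\|_\circ\to0$, then $\|\mu-\mu_*\|_\circ=0$ for every $\mu\in\cM_\infty$, and so $J^j(\cdot,\mu)=J^j(\cdot,\mu_*)$. Thus, $J^*=\max_\theta J^+(\theta,\mu_*)$ and
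\[
\liminf_nJ^+(\hat\theta_n,\mu_*)\ge J^*-2\kappa\sigma.
\]
By continuity, every limit point of $\hat\theta_n$ lies in \eqref{eq:set}. Compactness of $\Theta$ completes the proof.
\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under (G), let $F,F',i$ attain \eqref{eq:kappa}, and set $R=R^i_t(F\cup F')$. Under (P), let $F,F'$ be disjoint sets of size $H$, set $R=\cN\setminus(F\cup F')$, and choose $i\in R$. In both cases, $R$ omits exactly a fraction $\kappa$ of $\cN\setminus F$, and every in-neighbor of $R$ lies in $R\cup F\cup F'$.

\emph{The instances.} There is one state, with $\phi=1$. Every agent $j$ has actions $\pm1$ and plays $+1$ with probability $\theta^j\in[1/4,3/4]$. For $0<\epsilon<\kappa/4$, we define two rewards that depend only on the action of agent $i$:
\[
r_0=\tfrac12-\epsilon a^i,\qquad r_1=r_0+\tfrac14a^i .
\]
In instance 0, $\cN^-=F'$ and all cooperative agents have reward $r_0$. In instance 1, $\cN^-=F$, the agents in $R$ have reward $r_0$, and all other cooperative agents have reward $r_1$. Assumptions~\ref{as:chain}--\ref{as:adv} hold for every Byzantine strategy.

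\emph{Indistinguishability.} Fix an algorithm. Under (P), let all $N$ agents run it, with reward $r_1$ on $F'$ and $r_0$ elsewhere. This is a valid execution of both instances.

Under (G), we build an auxiliary network. It has one copy of each agent in $R$, with reward $r_0$, and two copies of every other agent, where copy $e\in\{0,1\}$ has reward $r_e$. A copy $e$ listens to its in-neighbors in $R$ and to copy $e$ of its other in-neighbors. An agent in $R$ listens to its in-neighbors in $R$, to copy 1 of those in $F'$, and to copy 0 of those in $F\setminus F'$. All nodes run the algorithm.

In instance $e$, we identify each cooperative agent outside $R$ with its copy $e$. Every edge between cooperative agents is then wired as in the true graph. The Byzantine agents know the history, so they can simulate all remaining copies and send each cooperative agent the messages that it receives in the auxiliary network. In both cases, the actions and outputs of agent $i$ thus have the same law in the two instances.

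\emph{Guarantees \eqref{eq:main} and \eqref{eq:set}.} In instance 0, $\sigma=0$ and $J^*=\frac12+\frac\epsilon2$. Thus, \eqref{eq:main} forces $\limsup_T\frac1T\sum_{t<T}a^i_t\le-\frac12$, and \eqref{eq:set} forces $\hat\theta^i_n\to\frac14$. In instance 1, the team reward is $\frac12+(\frac\kappa4-\epsilon)a^i$, so that $J^*=\frac12+\frac12(\frac\kappa4-\epsilon)$, while $\sigma=\frac18$. Either forced behavior loses at least
\[
\tfrac\kappa4-\epsilon=(2\kappa-8\epsilon)\sigma,
\]
which exceeds $2\kappa'\sigma$ for small $\epsilon$.

\emph{Guarantee \eqref{eq:actor}.} In instance 0, $\zeta=0$, and $\|\Gamma\|$ is bounded away from zero when $\theta^i>\frac14+2\epsilon$. The fraction of such iterates must therefore vanish. In instance 1, $\partial J^+/\partial\theta^i=\frac\kappa2-2\epsilon$ and $\zeta^2=\kappa(1-\kappa)/4$. Since $\alpha\le1$, the projection is inactive when $\theta^i\le\frac14+2\epsilon$. Hence, the average of $\|\Gamma(\theta_k)\|^2$ tends to $(\frac\kappa2-2\epsilon)^2$. As $\epsilon\to0$, this approaches $\frac{\kappa}{1-\kappa}\zeta^2$, which exceeds $\frac{\kappa'}{1-\kappa'}\zeta^2$.

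\emph{Guarantee \eqref{eq:critic}.} We use $r_1=r_0+\frac14$ instead, and note that $v^j_\star=J^j/(1-\gamma)$. Instance 0 forces $v^i_k-v_\star^i(\theta_k)\to0$. In instance 1,
\[
v_\star^+-v_\star^i=\frac{\kappa}{4(1-\gamma)}=\kappa\osc_jv^j_\star>\kappa'\osc_jv^j_\star .\qedhere
\]
\end{proof}

\section{Martingales and Markov Chains}\label{ap:markov}
We use the Azuma--Hoeffding inequality. If $X_1,\dots,X_n$ are martingale differences with $|X_t|\le b$, then
\begin{equation}\label{eq:azuma}
\Pr\Big(\Big|\sum_tX_t\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2nb^2}\Big).
\end{equation}
The next lemma collects standard perturbation facts \citep{schweitzer1968}.

\begin{lemma}\label{lem:markov}
Under Assumption~\ref{as:chain}, there are $C$ and $\rho\in(0,1)$ such that the following hold uniformly on $\Theta\times\cM$, with $P=P_{\theta,\mu}$, $d=d_{\theta,\mu}$, and $r=r^j_{\theta,\mu}$.
\begin{enumerate}
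\item[(a)] We have $\|P^n-\mathbf 1d\|_\infty\le C\rho^n$ and $\min_sd(s)\ge1/C$, and $d$ is a Lipschitz function of $P$. In particular, $J^j$ is continuous.
\item[(b)] Under Assumption~\ref{as:smooth}, $\nabla_\theta J^j$ is Lipschitz in $\theta$, and it is Lipschitz in $\mu$ with respect to $\|\cdot\|_\circ$.
\item[(c)] Under Assumption~\ref{as:smooth}, $|\partial_c(P^{h-1}r)(s)-\partial_cJ^j|\le Ch\rho^h$ for all $s$, $c$, and $h\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $P$ is primitive, so $P^{n_0}$ has positive entries for $n_0=|\mathcal S|^2$ by Wielandt's bound. By compactness, these entries have a uniform positive lower bound. This bounds $d=dP^{n_0}$ from below, and Doeblin's argument gives the geometric mixing. The matrix
\[
Z=\sum_{n\ge0}(P^n-\mathbf 1d)=(I-P+\mathbf 1d)^{-1}-\mathbf 1d
\]
is uniformly bounded and satisfies $(I-P)Z=I-\mathbf 1d$. For any other pair $(P',d')$, it follows that $d'-d=d'(P'-P)Z$, so $d$ is Lipschitz in $P$.

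(b) The last identity gives $\partial_cJ^j=d\,\partial_cr+d(\partial_cP)Zr$. The matrix $Z$ is Lipschitz in $P$, because the inverses above are uniformly bounded. Each of $P$, $r$, $\partial_cP$, and $\partial_cr$ is bounded, Lipschitz in $\theta$, and Lipschitz in $\mu$ with respect to $\|\cdot\|_\circ$. The claim follows.

(c) Since $(\partial_cP)\mathbf 1=0$,
\[
\partial_c(P^{h-1}r)=P^{h-1}\partial_cr+\sum_{n=0}^{h-2}P^{h-2-n}(\partial_cP)(P^n-\mathbf 1d)r .
\]
Replacing the leading power of $P$ by $\mathbf 1d$ changes each of the $h$ terms by at most $C\rho^h$. Extending the sum to infinity changes it by at most $C\rho^h$. The resulting vector is $\mathbf 1\,\partial_cJ^j$.
\end{proof}

\end{document}
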